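# Optimal Approximation Ratios for the (k, s) Support Total Variation Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** The (k, s) support total variation norm is the tightest convex penalty for unit vectors on a graph that have at most k nonzero entries and at most s jumps. Exact evaluation of this norm or its dual is known to be NP-hard. We determine how well the two can be approximated. On arbitrary graphs the ℓ₁ norm gives ratio $\sqrt k$, and we prove that ratio $\sqrt k-k^\delta$ is NP-hard for every $0<\delta<1/2$. For maximum degree $\Delta\ge3$ and $s\asymp k^a$ with $0<a<1$, the optimal ratio is $(1+o(1))\sqrt{(\Delta-2)k/s}$ unless NP ⊆ BPP. We then allow k and s to be exceeded by factors α and β, and find a transition at $1/\alpha+1/\beta=1$. On one side, a polylogarithmic ratio is attainable in quasi-polynomial time. On the other, polynomial hardness persists under the Small-Set Expansion Hypothesis. Finally, on grids of fixed dimension we give an explicit multiscale penalty within a constant factor of the norm.

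**Keywords** Structured sparsity · k-support · Total variation · Hardness of approximation · Graph cuts

## 1 Introduction

A convex penalty for a class of signals can be obtained from the convex hull of the unit vectors in that class. For sparse vectors this gives the k-support norm (Argyriou et al, 2012), which is easy to evaluate. Belilovsky et al (2015) applied the construction to vectors that are both sparse and piecewise constant on a graph, obtaining the (k, s) support total variation norm. Their main theorem states that its dual is NP-hard to compute. They therefore replace the norm by a combination of the k-support norm and total variation.

Hardness of exact computation does not say how much such a replacement must lose. The error bound of Belilovsky et al (2015, Proposition 2) does not settle this either. It assumes that any k vertices meet at most s edges, and in that case the norm equals the k-support norm. To our knowledge, no approximation threshold has since been established. Nearby work treats penalized least squares with an ℓ₀ jump penalty (Fan and Guan, 2018), and shows that total variation can be a loose relaxation of gradient sparsity (Krahmer et al, 2017). Finding a near-maximizer in the dual norm is a head approximation problem in the sense of Hegde et al (2015).

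We replace exact hardness by matching upper and lower bounds on the approximation ratio, including the leading constant (Theorem 1). The reductions start from the problem of finding a small set with a small cut around a given vertex. Hayrapetyan et al (2005) proved that problem NP-hard, and Fomin et al (2013) studied its parameterized complexity. We amplify its hardness by replacing vertices with expanders, a device due to Papadimitriou and Yannakakis (1991).

Since k and s are usually tuned, it is natural to let an algorithm exceed them. For the cut problem above, Hayrapetyan et al (2005) achieve violation factors $1/\lambda$ and $1/(1-\lambda)$. We show that the same curve separates polylogarithmic from polynomial ratios for the norm (Theorem 2). The algorithm builds on the trees of Räcke (2008), and the conditional lower bound on Raghavendra et al (2012).

Grids behave much better than the worst case. There we obtain a constant factor with no assumed relation between k and s (Theorem 3). The proof combines dyadic averaging, as in Cohen et al (1999), with truncation at a height that depends on the scale, as in Ledoux (2003).

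## 2 Approximability of Sparsity, ℓ₂ and Total Variation Constraints

We first reduce approximation of the norm to a search problem for its dual. We then treat exact budgets, relaxed budgets and grids. The hardness proofs are in the appendices.

### 2.1 The Norm and Its Dual

Let $G=(V,E)$ be a connected simple graph with $d$ vertices and maximum degree at most $\Delta$, and let $D$ be its edge difference operator. We assume $1\le k\le d$ and $s\ge\Delta$. The *atoms* are the elements of
$$Q_{k,s}=\{w\in\mathbb R^d:\ \|w\|_0\le k,\ \|Dw\|_0\le s,\ \|w\|_2\le1\}.$$
The norm $\|\cdot\|_{k,s}$ has unit ball $\operatorname{conv}Q_{k,s}$. Its dual is $\|x\|_{k,s}^*=\max_{w\in Q_{k,s}}\langle x,w\rangle$. Dropping the constraint on $Dw$ gives the k-support norm $\|\cdot\|_k^{sp}$.

**Notation** For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$, and let $x(S)=\sum_{v\in S}x_v$. We call $S$ *(k, s)-feasible* if $|S|\le k$ and $|\partial S|\le s$. Applying a function that fixes 0 to each entry of a vector creates no new nonzeros or jumps. In particular, the support of an atom is feasible.

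The coordinate vectors are atoms, and every atom has ℓ₁ norm at most $\sqrt k$. Hence
$$\|w\|_{k,s}\le\|w\|_1\le\sqrt k\,\|w\|_{k,s},\qquad \|x\|_\infty\le\|x\|_{k,s}^*\le\sqrt k\,\|x\|_\infty. \tag{1}$$

An algorithm approximates the norm, respectively its dual, with *ratio* $\rho\ge 1$ and *slack* $(\alpha,\beta)$ if its output $A$ satisfies
$$\|w\|_{\alpha k,\beta s}\le A\le\rho\|w\|_{k,s},\qquad\text{respectively}\qquad \rho^{-1}\|x\|^*_{k,s}\le A\le\|x\|^*_{\alpha k,\beta s}.$$
When no slack is mentioned, $\alpha=\beta=1$.

The next lemma is a standard conditional gradient argument (cf. Frank and Wolfe, 1956).

**Lemma 1** *Suppose a procedure finds, for each $x$, a vector $a\in Q_{\alpha k,\beta s}$ with $\langle x,a\rangle\ge\|x\|_{k,s}^*/\rho$. Then $\operatorname{poly}(d,1/\varepsilon)$ calls to it approximate the norm with ratio $(1+\varepsilon)^2\rho$ and slack $(\alpha,\beta)$.*

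*Proof.* Given $w\ne0$ and $\lambda>0$, set $y_0=0$ and $y_{i+1}=y_i+w/\lambda-\rho a_i$, where $a_i$ is the answer at $y_i$. Stop after $T=\lceil4d/\varepsilon^2\rceil$ steps. Then $w/\lambda=(\rho\sum_{i<T} a_i+y_T)/T$, so
$$\|w\|_{\alpha k,\beta s}\le A_\lambda:=\lambda(\rho+\|y_T\|_1/T).$$
If $\lambda\ge\|w\|_{k,s}$, then $\langle y_i,w/\lambda-\rho a_i\rangle\le0$ and $\|w/\lambda-\rho a_i\|_2\le2\rho$. Thus $\|y_T\|_2\le2\rho\sqrt T$ and $A_\lambda\le(1+\varepsilon)\rho\lambda$. Return the least $A_\lambda$ over the values $\lambda=(1+\varepsilon)^i\|w\|_2\le(1+\varepsilon)\|w\|_1$, $i\ge0$. □

To keep bit lengths polynomial, round each answer toward zero to multiples of $\varepsilon/(d\lceil\rho\rceil)$. It remains an atom and retains a $1-\varepsilon$ fraction of its guarantee.

### 2.2 The Optimal Approximation Ratio

**Theorem 1** *The following statements hold both for the (k, s) support total variation norm and for its dual.*

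*(a) On arbitrary graphs, ratio $\sqrt k$ is attained by (1). For every $0<\delta<1/2$, attaining ratio $\sqrt k-k^\delta$ for all large $k$ is NP-hard.*

*(b) Fix $\Delta\ge3$ and rationals $a,\varepsilon\in(0,1)$. Consider instances with maximum degree at most $\Delta$, with $k^a\le s\le2k^a$, and with $k$ sufficiently large.*

- *Ratio $(1+\varepsilon)\sqrt{(\Delta-2)k/s}$ is attainable in polynomial time.*
- *Ratio $(1-\varepsilon)\sqrt{(\Delta-2)k/s}$ is not, unless NP ⊆ BPP.*
- *Ratio $\frac15\sqrt{k/s}$ is NP-hard under deterministic reductions.*

The lower bounds are proved in Appendix A. The instances used for (b) have $d=(1+o(1))k$, so taking $a$ small gives the following.

**Corollary 1** *For every $0<\delta<1/2$, approximating either norm within $d^{1/2-\delta}$ is NP-hard on graphs of maximum degree three.*

The upper bound in (b) follows from Lemma 1 and the next proposition. Take $b$ to be a large constant, and note that both $s$ and $k/s$ tend to infinity.

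**Proposition 1** *Fix integers $\Delta\ge3$ and $b\ge1$, and put $t=s/(\Delta-2+2/b)$. If $s\le k$ and $t>\Delta b$, one can find in polynomial time an atom $w$ with $\langle x,w\rangle\ge\|x\|_{k,s}^*/\rho$, where*
$$\rho^2=\frac{k}{t-\Delta b}+2\Delta(\Delta+2)b.$$

*Proof.* Put $\mathcal E(S)=x(S)^2/|S|$. By Cauchy–Schwarz, splitting a set does not decrease the sum of $\mathcal E$ over its parts. If disjoint sets $P_i$ have total size at most $k$ and total boundary at most $s$, then normalizing $\sum_i\frac{x(P_i)}{|P_i|}\mathbf 1_{P_i}$ gives an atom of squared value $\sum_i\mathcal E(P_i)$.

Call a connected vertex set a *patch* if its size lies in $[b,\Delta b]$. There are polynomially many patches, and each satisfies
$$|\partial P|\le\Delta|P|-2(|P|-1)\le(s/t)|P|.$$
Every connected set of at least $b$ vertices can be partitioned into patches. Indeed, while it has more than $\Delta b$ vertices, root a spanning tree at a leaf and remove a minimal rooted subtree with at least $b$ vertices. This subtree has at most $(\Delta-1)b$ vertices, and the remainder is connected.

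We form two candidates. The first uses the $r=\lfloor s/\Delta\rfloor$ entries of largest magnitude as singletons. Let $X_1$ be its squared value.

For the second, repeatedly choose a patch of largest $\mathcal E(P)/|P|$ among those disjoint from earlier choices. Stop when none remains or the total size exceeds $t-\Delta b$. The chosen patches have total size at most $t\le k$ and total boundary at most $s$. Let $X_2$ be their squared value. Every patch disjoint from them has $\mathcal E(P)/|P|\le X_2/(t-\Delta b)$.

Now split the support of an optimal atom into maximal connected sets on which it is constant. The sum of $\mathcal E$ over these sets is at least $(\|x\|^*_{k,s})^2$. At most $2s$ of them have fewer than $b$ vertices, because each such set meets a jump edge. Partition the others into patches. At most $t\le s$ of these patches meet our chosen patches.

The small sets and the intersecting patches cover at most $(\Delta+2)bs$ vertices. Since $r\ge s/(2\Delta)$, they contribute at most $2\Delta(\Delta+2)bX_1$. The remaining patches contribute at most $kX_2/(t-\Delta b)$. Return the better candidate. □

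### 2.3 Relaxing the Budgets

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) asserts that, for every $\eta>0$, the following is NP-hard for some $\delta>0$: distinguish graphs with a set of relative volume $\delta$ and expansion at most $\eta$ from graphs in which all such sets have expansion at least $1-\eta$. Only part (b) below uses it.

**Theorem 2** *Fix rationals $\alpha,\beta>1$, and consider approximating either norm with slack $(\alpha,\beta)$.*

*(a) If $1/\alpha+1/\beta<1$, ratio $O(\log^{3/2}d)$ is attainable on all graphs in $d^{O(\log d)}$ operations.*

*(b) If $1/\alpha+1/\beta>1$ and the Small-Set Expansion Hypothesis holds, then ratio $c\sqrt{k/s}$ is NP-hard for some $c>0$. For every rational $a\in(0,1)$, this holds on graphs of maximum degree three with $k^a\le s\le2k^a$ and $d=O(k)$.*

Part (b) is proved in Appendix B. For (a) we use the theorem of Räcke (2008), in the form given by Williamson and Shmoys (2011, Sections 15.2–15.3). Given a capacitated graph on $n$ vertices and a tree on the same vertices, assign to each tree edge the graph capacity of the cut it induces. Every cut then has at least as much capacity in the tree as in the graph. The theorem computes, in polynomial time, a convex combination of such trees in which every cut has average capacity at most $O(\log n)$ times its graph capacity.

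*Proof of (a).* By Lemma 1 it suffices to find a good atom for a given $x$.

*Reduction to one set.* Let $S^*$ maximize $|x(S)|/\sqrt{|S|}$ over nonempty (k, s)-feasible sets, and let $X$ be the maximum. For an atom $w$ and $t>0$, the sets $\{w>t\}$ and $\{w<-t\}$ are feasible. With $|w|^\downarrow_i$ the $i$th largest magnitude,
$$\langle x,w\rangle\le\sqrt2X\int_0^\infty|\{|w|>t\}|^{1/2}dt=\sqrt2X\sum_{i\le k}|w|_i^\downarrow(\sqrt i-\sqrt{i-1})\le X\sqrt{2(1+\ln k)}. \tag{2}$$
Guess $\kappa=|S^*|$. Put $\gamma=1-1/\alpha-1/\beta$ and
$$f(S)=\frac{|S|}{\alpha\kappa}+\frac{|\partial S|}{\beta s}.$$
Then $f(S^*)\le1-\gamma$. We will find a set $S$ with $f(S)\le1$ and $|x(S)|\ge|x(S^*)|/O(\log d)$. Such a set is $(\alpha\kappa,\beta s)$-feasible, so by (2) one of $\pm\mathbf 1_S/\sqrt{|S|}$ is the required atom.

*The tree.* The function $f$ is the cut function of a capacitated graph on $V\cup\{o\}$, where the new vertex $o$ is joined to all of $V$. One of Räcke's trees, $T$, has cut function $f_T\ge f$ with $f_T(S^*)\le\Lambda$, for a known integer $\Lambda=O(\log d)$. Guess this tree and root it at $o$.

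Let $C_v$ be the vertex set of the subtree at $v$, and put $z_v(S)=\mathbf 1_S(v)-\mathbf 1_S(\operatorname{parent}v)$. For $S\subseteq V$,
$$\mathbf 1_S=\sum_{v\in V}z_v(S)\mathbf 1_{C_v},\qquad f_T(S)=\sum_{v\in V}|z_v(S)|f(C_v). \tag{3}$$
Call $v$ *heavy* if $f(C_v)>1$. At most $\Lambda$ heavy vertices have $z_v(S^*)\ne0$. Guess them and their signs. In total there are $d^{O(\log d)}$ guesses, and we keep the best atom found.

*Two candidates.* Let $S'$ minimize $f+(\gamma/\Lambda)f_T$ subject to $z_v(S')=z_v(S^*)$ for every heavy $v$. Each constraint either ties two vertices together or fixes their sides, so this is a minimum cut problem. Comparison with $S^*$ gives $f(S')\le1$ and $f_T(S')\le\Lambda/\gamma$.

Let $S''$ maximize $|x(S)|$ subject to $f_T(S)\le1$. The capacities have a common denominator $O(\kappa s)$, and we may assume $s\le d^2$. Dynamic programming on $T$ therefore finds $S''$ in polynomial time.

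*Analysis.* Let $Z$ be either $S^*\setminus S'$ or $S'\setminus S^*$. The function $\mathbf 1_{S^*}-\mathbf 1_{S'}$ takes the same value at each heavy vertex as at its parent. Hence $z_v(Z)=0$ for heavy $v$. Also $f_T(Z)\le f_T(S^*)+f_T(S')\le2\Lambda/\gamma$.

List the nonzero terms in the expansion (3) of $\mathbf 1_Z$, with ancestors before descendants. Split the list greedily into consecutive blocks satisfying $\sum f(C_v)\le1$. Two consecutive blocks have total weight above 1, so there are at most $5\Lambda/\gamma$ blocks.

At any vertex, a prefix sum of the list telescopes to the value of $\mathbf 1_Z$ at that vertex or at an ancestor. Prefix sums thus take values in $\{0,1\}$, and block sums take values in $\{0,\pm1\}$. A block sum changes only across the tree edges of its block. It is therefore a difference of indicators of two sets with $f_T\le1$. Summing over blocks and both choices of $Z$,
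$$|x(S^*)|\le|x(S')|+\frac{20\Lambda}{\gamma}|x(S'')|.$$
One of $S'$ and $S''$ has the required value. □

### 2.4 Approximating the Norm on Grids

Let $G$ be the grid $\{1,\dots,n\}^p$, with $n,p\ge2$, $s\ge2p$ and $k\le d/2$. The edge-isoperimetric inequality of Bollobás and Leader (1991) implies $|\partial S|\ge|S|^{1-1/p}$ whenever $|S|\le d/2$. Every atom therefore has at most
$$K=\min\{k,\ s^{p/(p-1)}\}$$
nonzero entries.

The surrogate $\max\{\|w\|_k^{sp},\|Dw\|_1/(\sqrt s\|D\|)\}$ of Belilovsky et al (2015) can be far from the norm even here. Take $p=2$, and let $w$ be the indicator of a square with $k$ vertices. Since $\|D\|\ge2$, the surrogate equals $\sqrt k$. In contrast, $\|w\|_{k,s}\ge\|w\|_1/\sqrt K\ge k/s$.

We define a different penalty. Its *levels* are the integers $j\ge0$ with $2^j\le K/(16s)$, and there may be none. Note that $K/s\le K^{1/p}\le\min\{n,s^{1/(p-1)}\}$.

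At level $j$, cut $\{1,\dots,n\}$ after each positive multiple of $2^j$ that is at most $n-2^j$. Products of the resulting intervals are the *cells* of level $j$. Their side lengths lie in $[2^j,2^{j+1})$, the partitions are nested, and there are at most $2d$ cells in all. For a cell $B$ of level $j$, set
$$\tau_B=\tau_j=\sqrt{\frac{2p}{s2^j}},\qquad c_B=\tau_j^2|B|.$$
With $r=\min\{k,\lfloor s/(2p)\rfloor\}$, define the norm
$$\Psi(w)=\min\Big\{\max\Big(\|u\|_r^{sp},\ \max_B|a_B|,\ \sum_Bc_B|a_B|\Big):\ w=u+\sum_Ba_B\tau_B\mathbf 1_B\Big\}.$$

By the variational formula for the r-support norm (McDonald et al, 2014), this is a second-order cone program in $O(d)$ variables. The dual norm $\Psi^*(x)$ is the ℓ₂ norm of the $r$ largest magnitudes in $x$, plus the fractional knapsack value
$$\max\Big\{\sum_Ba_B\tau_B|x(B)|:\ 0\le a_B\le1,\ \sum_Bc_Ba_B\le1\Big\}.$$
It can be evaluated by sorting in $O(d\log d)$ operations.

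**Theorem 3** *For all $n,p\ge2$, $s\ge2p$, $k\le n^p/2$ and $w$,*
$$\frac1{26p}\Psi(w)\le\|w\|_{k,s}\le6\Psi(w).$$

*Proof.* The definitions give, for every cell,
$$|B|\le kc_B,\qquad|\partial B|\le\frac{2p|B|}{2^j}=sc_B,\qquad c_B\le\frac{2p\,2^p\,2^{j(p-1)}}{s}\le\frac{2p\,2^p}{16^{p-1}}\le1. \tag{4}$$

*Right inequality.* Suppose $\Psi(w)\le1$. Every r-sparse unit vector is an atom, so $\|u\|_{k,s}\le1$. To bound the sum over cells, we may by convexity assume that $(a_B)$ is an extreme point of
$$\Big\{a:\ |a_B|\le1,\ \sum_Bc_B|a_B|\le1\Big\}.$$
Such a point has at most one coordinate outside $\{0,\pm1\}$. By (4), the corresponding term is an atom.

Let $y$ be the sum of the terms with $a_B=\pm1$. Their cells satisfy $\sum c_B\le1$, so (4) gives $\|y\|_0\le k$ and $\|Dy\|_0\le s$. A vertex $v$ lies in one cell per level, and the $\tau_j$ decrease geometrically. Thus $|y_v|$ is at most $2+\sqrt2$ times the largest $\tau_B$ contributing at $v$. It follows that $\|y\|_2^2\le(2+\sqrt2)^2\sum c_B$. Altogether $\|w\|_{k,s}\le4+\sqrt2<6$.

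*Left inequality.* It suffices to show that $\Psi(w)\le26p$ for each atom $w$. If there are no levels, then $K<16s$, and $\Psi(w)=\|w\|_r^{sp}\le\sqrt{\lceil K/r\rceil}\le8\sqrt p$.

Otherwise let $J$ be the top level, and let $P_j$ average over the cells of level $j$. For every vector $g$,
$$\|g-P_jg\|_1\le2^j\|Dg\|_1. \tag{5}$$
To see this, join two independent uniform points $X,Y$ of a cell $B$ by changing one coordinate at a time. An edge parallel to a side of length $\ell<2^{j+1}$ is used with probability at most $\ell/(2|B|)$. The contribution of $B$ to the left side of (5) is at most $|B|\,\mathbb E|g_X-g_Y|$, which proves the claim.

Put $h_j=w\mathbf 1_{\{|w|\le\tau_j\}}$ and
$$u=w-h_0,\qquad f_j=P_jh_j-P_{j+1}h_{j+1}\quad(j<J),\qquad f_J=P_Jh_J.$$
Since $P_0$ is the identity, $w=u+\sum_jf_j$. The vector $u$ has at most $r$ nonzeros, so $\|u\|_r^{sp}\le1$. Each $f_j$ is constant on the cells of level $j$, and $\|f_j\|_\infty\le2\tau_j$. This gives coefficients with $|a_B|\le2$ and $\sum_Bc_B|a_B|=\sum_j\tau_j\|f_j\|_1$.

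Since $P_j$ contracts ℓ₁ and $P_jP_{j+1}=P_{j+1}$, inequality (5) bounds the last sum by
$$\sum_{j<J}\tau_j\|h_j-h_{j+1}\|_1+\frac{4p}{s}\sum_{j<J}\frac{\|Dh_{j+1}\|_1}{\tau_j}+\tau_J\|h_J\|_1.$$
We bound the three terms separately.

- The vectors $h_j-h_{j+1}$ have disjoint supports, on which $\tau_j<\sqrt2|w_v|$. The first term is at most $\sqrt2$.
- Each $h_{j+1}$ jumps only where $w$ does. For each of the at most $2s$ endpoints $v$ of those edges, counted with multiplicity, $\sum_j|h_{j+1}(v)|/\tau_j\le\sum_{i\ge1}2^{-i/2}=1+\sqrt2$. The second term is at most $8(1+\sqrt2)p$.
- Maximality of $J$ gives $\tau_J^2<64p/K$, and $\|h_J\|_1\le\sqrt K$. The third term is at most $8\sqrt p$.

For $p\ge2$ the total is less than $26p$. □

## 3 Conclusions

We have determined the worst-case approximability of the (k, s) support total variation norm and its dual. On arbitrary graphs, no polynomial-time method improves on the ℓ₁ norm by even a constant factor unless P = NP. With bounded degree the threshold is $\sqrt{(\Delta-2)k/s}$, while on grids an explicit penalty loses only a constant.

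Some limits remain. The sharp constant in Theorem 1(b) uses a randomized reduction. Theorem 2(a) takes quasi-polynomial time, and we do not treat the boundary $1/\alpha+1/\beta=1$. Theorem 2(b) is conditional. The recently announced NP-hardness of approximating uniform sparsest cut (OpenAI, 2026) does not directly remove the hypothesis, because its statement does not prescribe the size of the cheap side. Finally, Theorem 3 assumes $k\le d/2$, and its constants are not optimized.

## A Proof of the Lower Bounds in Theorem 1

A *rooted instance* is a connected loopless multigraph $H^+$ on $\{o\}\cup W$, with positive integer masses $m_v$ on $W$ and integer budgets $q,s_0$. All numbers are polynomially bounded. For $U\subseteq W$, let $m(U)$ be its mass, and let $g(U)$ be the number of edges leaving $\{o\}\cup U$.

We reduce from deciding whether a graph $H=(W,F)$ without isolated vertices has a clique of size $q$, where $3\le q\le|W|$. By adding disjoint edges, arrange that
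$$s_0:=2|F|-q(q-1)\ge2\max_v\deg_H(v)+2q+20.$$
Join $o$ to each $v$ by $\deg_H(v)$ parallel edges, and use unit masses. If $U$ spans $e(U)$ edges of $H$, then $g(U)=2|F|-2e(U)$. Consequently:

- some $U$ has $|U|\le q$ and $g(U)\le s_0$ if and only if $H$ has a q-clique;
- every $U$ with $|U|\le q+1$ has $g(U)\ge20$.

### A.1 Arbitrary graphs

Set $s=s_0$ and $j=s/2-1\ge9$. Let $R$ consist of at least three layers of $j$ vertices, arranged cyclically, with consecutive layers completely joined. Choose its size $M$ to be polynomial, with $M\ge2|F|$ and $M>(2q)^{1/\delta}$.

Form $G$ by replacing $o$ with $R$, attaching the edges of $o$ to distinct vertices of $R$. This graph is simple and connected, with maximum degree at most $s$. Put $k=M+q$.

We claim that every $A\subseteq R$ with $|\partial_RA|\le s=2j+2$ has $\min\{|A|,M-|A|\}\le1$. If consecutive layers contain $b\le j/2\le b'$ vertices of $A$, they contribute
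$$b(j-b')+b'(j-b)\ge j^2/2>s$$
cut edges, which is impossible. After complementing if necessary, $A$ therefore occupies less than half of every layer. Each of its vertices then has more than $j$ neighbors in $R\setminus A$, so $|A|\le2$. A set of size two has boundary at least $4j-2>s$. This proves the claim.

Suppose $H$ has no q-clique, and let $S$ be feasible. It cannot contain $R$, since $U=S\setminus R$ would have $|U|\le q$ and $g(U)\le s_0$. If it misses exactly one vertex of $R$, then $|U|\le q+1$ and $|\partial S|\ge2j+g(U)-1>s$. Hence $|S\cap R|\le1$, which gives
$$\|\mathbf 1_R\|_{k,s}^*=1,\qquad\|\mathbf 1_R\|_{k,s}\ge M.$$

If $U$ is a q-clique, then $R\cup U$ is feasible. Using $\mathbf 1_R=\mathbf 1_{R\cup U}-\mathbf 1_U$, we obtain
$$\|\mathbf 1_R\|_{k,s}^*\ge M/\sqrt k,\qquad\|\mathbf 1_R\|_{k,s}\le\sqrt k+q.$$
For both norms the two cases differ by a factor of at least
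$$\frac{k-q}{\sqrt k+q}\ge\sqrt k-2q>\sqrt k-k^\delta.$$
This proves (a). □

### A.2 A bounded degree construction

Call a regular graph $R$ an *expander* if $|\partial_RA|\ge|A|/20$ whenever $|A|\le|R|/2$. A Δ-regular graph with second eigenvalue $\lambda$ has edge expansion at least $(\Delta-\lambda)/2$. We use two known facts.

**(E1)** For every sufficiently large even $M$, a cubic graph on $M$ vertices with $\lambda\le2.9$ can be constructed in deterministic polynomial time (Alon, 2021, Theorem 1.3). It is an expander.

**(E2)** Fix $\Delta\ge3$ and $\varepsilon>0$. There is $\xi>0$ such that, with probability $1-o(1)$, a random Δ-regular graph on $M$ vertices has both of the following properties. It has $\lambda\le2\sqrt{\Delta-1}+0.05$, and so is an expander (Friedman, 2008). Every set $A$ with $|A|\le\xi M$ has $|\partial A|\ge(\Delta-2-\varepsilon)|A|$ (Hoory et al, 2006, Section 4.6).

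**Lemma 2** *There is a constant $C_\Delta$ with the following property. In an expander $R$ of degree between 3 and $\Delta$ with $|R|\ge C_\Delta\ell$, one can efficiently subdivide $\ell$ edges to obtain a graph $B$ whose new vertices, called ports, behave as follows. If $A\subseteq B$ contains at most half of $R$, then*
$$|A\cap R|\le20|\partial_BA|,\qquad\#\{\text{ports in }A\}\le|\partial_BA|.$$

*Proof.* Choose the edges greedily so that the ports have pairwise distance greater than 40. Each choice excludes a bounded number of edges. The first inequality follows from $|\partial_R(A\cap R)|\le|\partial_BA|$.

For the second, both sides add over the connected components of $A$, so assume $A$ is connected. If it has one port, its boundary is nonempty because $B$ is connected and $A\ne B$. If it has several, follow a path in $A$ from each port to another. The first 20 vertices after the starting port belong to $R$, and these groups are disjoint for different ports. Now apply the first inequality. □

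Take a rooted instance with $N\ge s_0$ edges, and fix $\alpha,\beta\ge1$. Replace each edge by $t$ parallel copies. Choose even integers $M\ge L\ge CtN$, where $C>2+20\beta$ is an even constant large enough for (E1) and Lemma 2.

Replace $o$ by an expander $R_o$ on $M$ vertices, and each $v\in W$ by a cubic expander $R_v$ on $Lm_v$ vertices. Use Lemma 2 to add one port per incident edge, obtaining graphs $B_o$ and $B_v$. Join the two ports belonging to each edge. The resulting graph $G$ is simple and connected, and its maximum degree is that of $R_o$. Set
$$s=ts_0,\qquad k=M+Lq+2tN,\qquad x=\mathbf 1_{R_o},\qquad w=\mathbf 1_{B_o}.$$
Note that $L>2tN+20\beta s$. Write $B_U=\bigcup_{v\in U}B_v$.

If $m(U)\le q$ and $g(U)\le s_0$, then $B_o\cup B_U$ is (k, s)-feasible. Hence
$$\|x\|_{k,s}^*\ge M/\sqrt k,\qquad\|w\|_{k,s}\le\sqrt k+\|\mathbf 1_{B_U}\|_{k,s}. \tag{6}$$

Conversely, suppose $S$ contains more than half of $R_o$. Let $U$ consist of those $v\in W$ for which $S$ contains more than half of $R_v$. Then
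$$t\,g(U)\le|\partial S|,\qquad M+L\,m(U)\le|S|+20|\partial S|. \tag{7}$$
To prove this, put $A_v=B_v\setminus S$ for $v\in U\cup\{o\}$, and $A_v=B_v\cap S$ otherwise. Each joining edge counted by $t\,g(U)$ is either cut by $S$ or has a port in some $A_v$. Lemma 2 bounds the number of such ports by the number of cut edges inside the graphs $B_v$. Its bound on $|A_v\cap R_v|$ gives the second inequality.

Finally, suppose every $(\alpha k,\beta s)$-feasible set has at most $\sigma$ vertices in $R_o$. Cauchy–Schwarz and $\langle x,w\rangle=M$ give
$$\|x\|^*_{\alpha k,\beta s}\le\sqrt\sigma,\qquad\|w\|_{\alpha k,\beta s}\ge M/\sqrt\sigma. \tag{8}$$

### A.3 Completion of the proof

Apply the construction to the clique instance, with $\alpha=\beta=1$ and $L=CtN$. Let $t$ be a sufficiently large power of the instance size, and choose $M$ so that $k^a\le s\le2k^a$. Since $k\asymp(ts_0)^{1/a}$ grows faster than $t$, we have
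$$M=(1-o(1))k,\qquad d=(1+o(1))k,\qquad s=o(M),\qquad q^2L=o(k).$$

Suppose $U$ is a q-clique. Each $B_v$ has at most $2L$ vertices and boundary $2t\deg_H(v)\le s$, so it is feasible. Thus $\|\mathbf 1_{B_U}\|_{k,s}\le q\sqrt{2L}=o(\sqrt k)$. By (6),
$$\|x\|_{k,s}^*\ge(1-o(1))\sqrt k,\qquad\|w\|_{k,s}\le(1+o(1))\sqrt k.$$

Suppose there is no q-clique. If a feasible set contained more than half of $R_o$, then (7) would give $g(U)\le s_0$ and $|U|<q+1$, which is impossible. By Lemma 2, (8) holds with $\sigma=20s$.

For both norms the gap is $(1-o(1))\sqrt{k/\sigma}$. Choosing $R_o$ by (E1) proves the deterministic bound, since $1/\sqrt{20}>1/5$.

If $R_o$ is sampled as in (E2), then $20s\le\xi M$, so with probability $1-o(1)$ we may take $\sigma=s/(\Delta-2-\varepsilon)$. The gap then exceeds $(1-\varepsilon)\sqrt{(\Delta-2)k/s}$. A polynomial-time algorithm with that ratio would put Clique in BPP. □

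## B Proof of Theorem 2(b)

Raghavendra et al (2012, Theorem 3.5 of the full version) consider weighted graphs of total weight one, with stationary measure $\mu$. Under the Small-Set Expansion Hypothesis, for every integer $h$ and all $\epsilon,\gamma>0$, it is NP-hard to distinguish two cases. In the first, there are $h$ disjoint sets, each of measure $1/h$ and expansion at most $\epsilon+o(\epsilon)$. In the second, every set has cut weight at least that of a Gaussian halfspace of the same measure at correlation $1-\epsilon/2$, minus $\gamma$.

For measures in $[\eta,1-\eta]$, the Gaussian cut weight is $\Omega_\eta(\sqrt\epsilon)$. Take $\epsilon$ and then $\gamma$ small, and rescale the edge weights by a constant. For any fixed $h$ and $\eta$, it follows that the next two cases are NP-hard to distinguish.

- **Yes:** there are disjoint sets $U_1,\dots,U_h$, each of measure $1/h$ and cut weight at most $\eta$.
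- **No:** every $U$ with $\eta\le\mu(U)\le1-\eta$ has cut weight at least 1.

Since $1/\alpha+1/\beta>1$, we can choose $\theta=i/h$ with $1-1/\beta<\theta<1/\alpha$. Choose $\eta$, the reciprocal of an integer, so small that
$$\alpha(\theta+3\eta)+\eta\le1-\eta,\qquad\beta\big(1-\theta+(h+1)\eta\big)<1-\eta. \tag{9}$$

Let the graph have $n$ vertices, and put $Z=hn^2/\eta$. Discard loops. Give each vertex $v$ mass $\mu(v)$ and an edge of weight $\mu(v)$ to a new root $o$. Replace every mass or edge weight $y$ by $\lfloor Zy\rfloor+1$, reading weights as multiplicities. This rounding adds at most $\eta Z$ to any scaled cut or mass. We obtain a rooted instance with budgets
$$q=(\theta+\eta)Z,\qquad s_0=\big(1-\theta+(h+1)\eta\big)Z\le N.$$

Apply Appendix A.2 with cubic expanders and $M=\eta ZL$. Take $t$ to be a sufficiently large polynomial, and then choose $L\ge CtN$ so that $k^a\le s\le2k^a$. We have $k\le(\theta+3\eta)ZL$, $M\ge\eta k$ and $d=O(k)$.

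In the Yes case, $U=U_1\cup\dots\cup U_i$ has $m(U)\le q$ and $g(U)\le s_0$. For $l\le i$, the set $B_{U_l}$ has size at most $k$ and boundary at most $t(1/h+2\eta)Z\le s$, so it is feasible. By (6),
$$\|x\|_{k,s}^*\ge\eta\sqrt k,\qquad\|w\|_{k,s}\le(h+1)\sqrt k.$$

In the No case, every $U$ with $m(U)\le(1-\eta)Z$ has $g(U)\ge(1-\eta)Z$. The root edges give this when $\mu(U)<\eta$, and the original edges give it otherwise. If an $(\alpha k,\beta s)$-feasible set contained more than half of $R_o$, then (7) and (9) would produce a set $U$ with
$$m(U)\le\alpha k/L+1\le(1-\eta)Z,\qquad g(U)\le\beta s_0<(1-\eta)Z,$$
a contradiction. Thus (8) holds with $\sigma=20\beta s$.

For both norms, the two cases differ by a factor of at least
$$\frac{\eta}{(h+1)\sqrt{20\beta}}\sqrt{\frac ks}.$$
Any $c$ smaller than the constant in this expression proves the theorem. □
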